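# Online Task Assistance Planning on a Graph: Tight Bounds on Trading Speed for Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In task assistance planning, a robot moves on a roadmap so as to support a second robot for as much of its task as possible. Existing algorithms need the task in advance. We determine how much extra speed replaces this knowledge. The roadmap is undirected and has $n$ vertices. The task is fixed but unknown, and the assistant observes which vertices can provide assistance at the present moment. We give a randomized planner that is $O(\varepsilon^{-2}\log^{3/2}n)$ times faster than the offline optimum and, in expectation, falls short of it by at most an $\varepsilon$ fraction of the task's duration. We show that this speed is necessary in the worst case, even when the task comes from a known Markov chain. Both statements hold for $1/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. Known results on metrical task systems and expert advice place the dependence on $n$ only between $\log n$ and $\log^2 n$. We also obtain tight bounds for short perfect predictions and, when edges are not too short, in terms of the roadmap's Euclidean distortion.

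**Keywords:** Motion and Path Planning · Online Algorithms · Algorithmic Completeness and Complexity.

## 1 Introduction

In *task assistance planning* (TAP), introduced by Bloch and Salzman [1], a task robot $R_{\rm task}$ carries out a job while an assistance robot $R_{\rm assist}$ supports it, for example with a camera or a communication relay. Whether support is possible depends on where both robots are. In the graph version, g-TAP, $R_{\rm assist}$ moves on a roadmap and maximizes the fraction of the task for which it gives support.

The algorithms of [1] are offline: the whole motion of $R_{\rm task}$ is part of the input. However, an endoscope following a tele-operated surgical tool does not know what the surgeon will do next. Bloch and Salzman leave unknown paths to future work and suggest combining a learned estimate with model-predictive control.

In this work we determine the worst-case cost of not knowing the task. We let the online assistant move $s$ times faster than the offline one. Its *regret* is the optimal offline assistance time minus its own expected assistance time, with the task's duration normalized to $1$. The roadmap is undirected, every vertex may be occupied at all times, and the task does not react to the assistant. The assistant always knows which vertices can currently provide assistance.

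Our main result is that for large $n$ and $1\le s\le n$, the optimal worst-case regret on $n$-vertex roadmaps is
$$\Theta\Big(\min\Big\{1,\ \frac{\log^{3/4}n}{\sqrt s}\Big\}\Big).$$
Edge lengths are arbitrary, so the bound does not deteriorate for long tasks. The planner that attains it uses no model of the task. The lower bound holds even for planners that know the task's distribution exactly.

We also determine the effects of geometry and prediction. Suppose that the roadmap's metric is Euclidean up to a factor $D\ge3$ and that its edges have length at least $1/n$. Suppose also that the assistant sees $h\le\min\{2^{-32},s^{-2}\}$ time units ahead. The optimal worst-case regret is then $\Theta(\min\{1,\sqrt{\Gamma/s}\})$, where
$$\Gamma=\log n\cdot\min\Big\{\sqrt{\log n},\ D,\ \sqrt{\log(1/h)}\Big\}.\tag{1}$$

Roughly speaking, the exponent $3/2$ arises as follows. The location of a unit-speed robot can be described by $O(\log n)$ bits, spread over many time scales. The assistant learns each scale separately and pays in travel whenever it changes its mind. How often it does so at one scale is governed by one increment of a martingale with values in $[0,1]$. These increments are orthogonal, so $\log n$ scales cause only $\sqrt{\log n}$ times the travel of a single scale.

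We start (Sec. 4) with a restricted problem in which the candidate behaviors are given as a tree. We then prove the lower bound (Sec. 5). Finally (Sec. 6), we construct trees that represent all offline plans and yield matching upper bounds.

## 2 Related Work

*Task assistance and target tracking.* Bloch and Salzman [1] give a polynomial-time algorithm for timing a fixed path, an NP-hardness result, and a branch-and-bound algorithm for g-TAP. Daube and Salzman [2] plan for both robots jointly, again offline. LaValle et al. [3] study maintaining visibility of predictable and partially predictable targets. We are not aware of earlier regret bounds for TAP. The use of extra speed in place of foresight comes from scheduling [4].

*Metrical task systems.* In a metrical task system [5], an algorithm pays for movement and for service. The worst-case randomized competitive ratio on $n$ points is $\Theta(\log^2n)$ [6,8]. The closest result to our upper bound is Theorem 1.3 of Coester and Lee [7]. Together with the tree embedding of [9], it translates into regret $O(\log n/\sqrt s)$ in our setting, that is, speed $O(\varepsilon^{-2}\log^2n)$. We do better by using two features of TAP: the offline robot obeys a speed limit at all times, and the reward rate is bounded. Bai, Coester and Cosson [10] exploit a related feature in unweighted layered graph traversal, which has a different objective.

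*Expert advice with switching costs.* This problem [11,12,13] corresponds to a roadmap with a single scale. Its lower bounds correspond to speed $\Omega(\varepsilon^{-2}\log n)$.

*Techniques that we borrow.* We run exponential weights [14] at every node of a tree with scale-dependent rates, as in [7], and sample from them by proportional imitation [15]. Overlapping hierarchies appear in [16,17], and telescoping ratios of ball sizes in [9]. The square-root bound on the variation of a bounded martingale is classical in repeated games [18]. Lemma 6 is a variant of the square-function estimates of Jones [19]. Like [8], our lower bound accumulates square-root fluctuations over nested pairs of routes. It divides time among independent bits as in [20].

## 3 Notation & Problem Definitions

A *roadmap* is a connected undirected graph $G=(V,E)$ with $n\ge2$ vertices, edge lengths $\ell(e)>0$ and a start vertex $v_0$. Let $d$ be its shortest-path metric, and let $\ell_{\min}$ be the minimum of $1$ and the shortest edge length. We write $\log$ for $\log_2$, with $\log(1/0)=\infty$, and $|\cdot|$ for the Euclidean norm of a vector. All hidden constants are absolute.

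A *task* assigns to each vertex a finite union of half-open subintervals of $[0,1)$ during which it can provide assistance. We write $a_t(v)=1$ at these times and $a_t(v)=0$ otherwise. As in the default model of [1], all vertices may be occupied at all times.

**Definition 1 (Plan).** A *speed-$s$ plan* starts at $v_0$, may wait at vertices, traverses an edge $e$ in time $\ell(e)/s$, and is at a vertex at time $1$. Its *station* $x(t)$ is the vertex it occupies or the nearer endpoint of its current edge. At a midpoint, the station is the vertex being approached. The *reward* is $R=\int_0^1a_t(x(t))\,dt$. We denote by $\mathrm{OPT}$ the supremum of $R$ over speed-$1$ plans.

**Definition 2 (Online planner).** An *online planner* with speed $s\ge1$ and lookahead $h\ge0$ knows $G$ and produces a speed-$s$ plan. Its motion up to time $t$ depends only on its random bits and on $(a_{t'})_{t'\le t+h}$. Its *regret* is the supremum over tasks of $\mathrm{OPT}-\mathbb E R$.

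**Definition 3 (Stretch).** A roadmap has *stretch at most $D$* if there is a map $\iota$ from $V$ to a Euclidean space of any dimension such that $|\iota u-\iota v|\le d(u,v)\le D|\iota u-\iota v|$ for all $u,v$.

**Problem 1 (Online g-TAP).** Given $G$, $s$ and $h$, find an online planner with the smallest possible regret.

A *block of level $j$* is an interval $[i2^{-j},(i+1)2^{-j})\subseteq[0,1)$. Step functions are right-continuous with finitely many jumps. The *movement* of a step function is the total length of its jumps. A *script of level $j$* is a rule that assigns to each level-$j$ block $I$ a step function $I\to V$, called its *run*. The planner must be able to determine the run when $I$ begins.

## 4 Planning over a Hypothesis Tree

We first compete with behaviors that are organized in a tree. A node is a hypothesis about where a good plan is during one block, and its children refine this hypothesis on the two halves of the block. Throughout this section, $V$ lies in a metric space $(X,\operatorname{dist})$ with $d\le D\cdot\operatorname{dist}$ on $V$, and movement is measured in $\operatorname{dist}$.

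### 4.1 Hypothesis Trees

**Definition 4 (Hypothesis tree).** A *hypothesis tree* is a finite rooted tree with the following data.

- Each node $u$ has a block $I_u$. The root is internal and has block $[0,1)$.
- The children of an internal node $u$ form two nonempty *families*, one for each half of $I_u$. The members $v$ of a family have that half as their block, and have *priors* $\pi_v>0$ that sum to $1$.
- Each internal node $u$ has a *temperature* $\theta_u>0$ and a continuous curve $c_u:I_u\to X$. The root's curve is constantly $v_0$.
- Each leaf $v$ has a script of the level of $I_v$. We denote its run on $I_v$ by $c_v$.
- Each node $v$ with parent $u$ has a *displacement* $\delta_v$. For every task, $\delta_v$ is at least $\sup_{t\in I_v}\operatorname{dist}(c_v(t),c_u(t))$, plus the movement of $c_v$ if $v$ is a leaf.

The tree is *$(A,B)$-bounded* if every root-to-leaf path $u_0,\dots,u_l$ satisfies
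$$\sum_{j=1}^l\frac{\delta_{u_j}}{|I_{u_j}|}\le A,\qquad \sum_{j=1}^l\Big(\frac{\delta_{u_j}+\dots+\delta_{u_l}}{\theta_{u_{j-1}}}\Big)^2\le B^2.\tag{2}$$

**Definition 5 (Selection).** A *selection* $S$ is a subtree that contains the root and exactly one member of each family of each of its internal nodes. The blocks of its leaves partition $[0,1)$. Its *reward* $R(S)$ is the total reward of the runs of its leaves. Its *cost* is
$$H(S)=\sum_{v\in S\setminus\{\text{root}\}}\theta_{\operatorname{parent}(v)}\ln(1/\pi_v).$$

### 4.2 Algorithm

Fix $\eta>0$. A node $v$ is *live* at time $t$ if $t\in I_v$. We define gains $g_v(t)$ and weights $p_v(t)$ of live nodes from the leaves upward. For a leaf, $g_v(t)=a_t(c_v(t))$. For the live children $v$ of an internal node $u$,
$$p_v(t)\ \propto\ \pi_v\exp\Big(\frac{\eta}{\theta_u}\int_{\min I_v}^tg_v\Big),\qquad \sum_vp_v(t)=1,\qquad g_u(t)=\sum_vp_v(t)g_v(t).$$
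To *complete* a path, we repeatedly append a live child $v$ of its last node, chosen with probability $p_v(t)$, until we reach a leaf.

**Algorithm 1.** Maintain a root-to-leaf path $u_0,\dots,u_l$ of live nodes. At time $0$, complete the path that consists of the root.

1. *Expiry.* When the block of $u_l$ ends, drop the nodes that are no longer live and complete the path.
2. *Switch.* For each $j\ge1$ and each $v$ in the family of $u_j$, do the following at Poisson rate $\frac{\eta}{\theta_{u_{j-1}}}\,p_v\,(g_v-g_{u_j})^+$. Replace $u_j,\dots,u_l$ by $v$ and complete the path.
3. *Motion.* The *guide* is $z(t)=c_{u_l}(t)$, with $z(0^-)=v_0$. Whenever the guide jumps, append a shortest path for this jump to a queue. $R_{\rm assist}$ traverses the queued edges at speed $s$, and stops for good if the next edge cannot be finished by time $1$.

**Theorem 1.** *On an $(A,B)$-bounded tree, for every task and every selection $S$, Algorithm 1 satisfies*
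$$\mathbb ER\ \ge\ R(S)-\frac{H(S)}{\eta}-\frac{2D(A+\eta B)}{s}.$$

The important point is that $\eta$ multiplies $B$, which is an $\ell_2$ norm over the levels rather than a sum. The proof is in Appendix A.

## 5 Hardness of Online g-TAP

We first note that randomization is essential.

**Proposition 1.** *For every $n\ge2$ there is an $n$-vertex roadmap on which every deterministic planner with $h=0$ has regret at least $1-3/n$, whatever its speed.*

*Proof.* Take a star with center $v_0$ and edges of length $1/n$. The center never assists. Cut time into slots shorter than $1/(2ns)$. From the planner's position at the start of a slot, at most one leaf can become its station during that slot. Let all other leaves assist during the slot. The planner earns $0$. Some leaf is excluded for time at most $1/(n-1)$, and an offline plan can go there and wait. ∎

**Theorem 2.** *Let $n\ge2^{16}$, $D\ge3$, $s\ge1$ and $0\le h\le\min\{2^{-32},s^{-2}\}$. There is a roadmap with at most $n$ vertices, stretch at most $D$ and edge lengths at least $1/n$ on which every online planner with speed $s$ and lookahead $h$ has regret $\Omega(\min\{1,\sqrt{\Gamma/s}\})$, with $\Gamma$ as in (1).*

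The construction uses an integer $k\ge1$, a real $D_0\in[1,\sqrt k]$, and powers of two $r,m\ge1$ such that
$$m\ge\max\{128s/D_0,\ 4kr\},\qquad h\le2^{-k}/m.\tag{3}$$
Set $\beta=D_0/\sqrt k$ and $\lambda=2^{-k-5}$.

*The roadmap.* A *label* is an element of $\{\pm1\}^r$. We use one coordinate vector $e_{j,c}$ for each level $j\in\{0,\dots,k-1\}$ and each label $c$. Let $\Lambda_j(t)$ be the distance from $t$ to $2^{-j}\mathbb Z$. Each tuple of labels $b=(b_0,\dots,b_{k-1})$ defines a *track*
$$Z_b(t)=\beta\sum_{j=0}^{k-1}\Lambda_j(t)\,e_{j,b_j}.$$
Tracks that differ only at level $j$ meet at the ends of every level-$j$ block and are far apart in its middle.

The *track vertices* are the points $Z_b(i\lambda)$ for $0\le i\le1/\lambda$, and $v_0$ is the origin. Consecutive vertices of a track are joined by an edge of length $\lambda$. Each track vertex $p$ has a *twin*, joined to it by an edge of length $\beta\lambda$. The twins of any two track vertices $p,q$ are joined by an edge of length $\max\{\|p-q\|_\infty,|p-q|/D_0\}$. Twins never assist. Their role is to keep the stretch small.

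*The task.* For $0\le j<k$, cut the middle half of each level-$j$ block into $m$ *periods* of length $\tau_j=2^{-j-1}/m$. Give each period $P$ an independent uniform sign $\xi_P$. Give it also an index $i(P)\in\{1,\dots,r\}$, using every index $m/r$ times per block. Level $j$ is *open* at time $t$ if $t$ lies in a level-$j$ period, which we denote by $P_j(t)$. Define
$$F(b,t)=\sum_{j\text{ open at }t}\xi_{P_j(t)}\;b_j[i(P_j(t))],\qquad \phi(b,t)=\frac12+\frac14\sin\frac{F(b,t)}{\sqrt k}.$$

Now cut time into *slots*, which are blocks of a common length at most $\min\{\tau_{k-1},\beta\lambda/(2s)\}$. The function $\phi(b,\cdot)$ is constant on each slot. Each slot lies in $[(i-\frac12)\lambda,(i+\frac12)\lambda)$ for one integer $i$. For every $b$, the vertex $Z_b(i\lambda)$ assists during the first $\phi(b,t)$ fraction of that slot. No other vertex assists. This is well defined because $Z_b(i\lambda)$ determines $b_j$ for every open level $j$.

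An offline plan can choose the best label for each block and gain a little at every level. For an online planner, changing a label within a period costs more travel time than it earns.

**Lemma 1.** *The random task satisfies $\mathbb E\,\mathrm{OPT}\ge\frac12+\frac1{64}\sqrt{kr/m}$.*

**Lemma 2.** *Every online planner with speed $s$ and lookahead $h$ has $\mathbb ER\le\frac12$ on the random task.*

Appendix B proves both lemmas and derives Theorem 2.

**Note.** The task is generated by a Markov chain whose state is the current slot together with the current signs. The proof of Lemma 2 remains valid if the planner knows this chain and observes its state. It also allows the planner to stop and reverse inside edges.

## 6 Solving Online g-TAP (Prob. 1)

**Theorem 3.** *Let $G$ be a roadmap, let $s\ge1$ and $0\le h\le1/2$, and set $L=\log(2ns)$.*

*(a) Some online planner with speed $s$ and lookahead $h$ has regret*
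$$O\Big(\sqrt{L\cdot\min\{L,\log(1/h)\}^{1/2}\,/\,s}\Big).$$

*(b) If $G$ has stretch at most $D$, some online planner with speed $s$ and no lookahead has regret*
$$O\Big(\sqrt{D\,(L+\log(1/\ell_{\min}))\,/\,s}\Big).$$

We first cut offline plans into scripts (Sec. 6.1). We then arrange the scripts in one tree for part (a) (Sec. 6.2) and in another for part (b) (Sec. 6.3).

### 6.1 Scripts and Nets

Let $J$ be the least $j\ge1$ such that $2^{-j}\le h$ or $4\cdot2^{-j}<\ell_{\min}$. The *level* of an edge $e$ with $\ell(e)\le1$ is the integer $j\ge1$ for which $2\cdot2^{-j}\le\ell(e)<4\cdot2^{-j}$. We use two kinds of scripts. Each has an *anchor* $u\in V$ with $d(v_0,u)\le1$.

- An *edge script* is given by an oriented edge $(u,v)$ of level $j\le J$ and an integer $1\le i\le\lceil s\rceil$. It has level $j$. Its run equals $u$ on the first $i/\lceil s\rceil$ fraction of the block and $v$ on the rest.
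- The *vertex script* of $u$ has level $J$. Its run on $I$ has maximum reward among the step functions whose movement, including an initial jump from $u$, is at most $4|I|$.

This maximum is attained, because it suffices to jump only at the start of $I$ and when $a_t$ changes. If $4|I|<\ell_{\min}$, the run is constantly $u$. Otherwise $|I|\le h$, so the planner can find the run when $I$ begins. There are $K\le n^2\lceil s\rceil$ scripts in total. Every run on a block $I$ stays within $4|I|$ of its anchor and has movement at most $4|I|$.

**Lemma 3.** *For every speed-$1$ plan with reward $R^*$, there are a partition $\mathcal P$ of $[0,1)$ into blocks of levels between $1$ and $J$, and a script $\sigma_W$ of the level of $W$ for each $W\in\mathcal P$, such that:*

1. *The concatenation $\tilde x$ of their runs has reward at least $R^*-1/s$.*
2. *If a block $I$ is a union of members of $\mathcal P$, the anchors of their scripts are within distance $4|I|$ of each other.*

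*Proof.* Let $x$ be the station of the plan, with $x(0^-)=v_0$. Consider a traversal of an edge of level $j\le J$. Its *window* is the level-$j$ block that contains the time at which the plan passes the edge's midpoint. Since $2^{-j}\le\ell(e)/2$, the window lies inside the open time interval of the traversal. Windows are therefore disjoint. Let $\mathcal P$ consist of the windows and of the level-$J$ blocks outside them. We anchor $\sigma_W$ at $x((\min W)^-)$.

In a window $W$, the station makes one jump, of length less than $4|W|$. Some edge script agrees with $x$ on all but a $1/s$ fraction of $W$.

In any other $W\in\mathcal P$, each jump has length less than $2|W|$. Consecutive jumps of lengths $\ell$ and $\ell'$ are at least $(\ell+\ell')/2$ apart in time. Hence the jumps in $W$ have total length at most $3|W|$, and the vertex script earns at least as much as $x$.

This proves the first claim. The second follows because the jumps of $x$ in each $W$ total at most $4|W|$. ∎

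Let $\mathcal B(y,\rho)$ be the set of vertices at distance at most $\rho$ from $y$.

**Lemma 4.** *For any metric on $V$ and any $\rho>0$, there is a map $\kappa_\rho:V\to V$ with the following properties. Each $y$ is within $2\rho$ of $\kappa_\rho(y)$, and $|\mathcal B(\kappa_\rho(y),\rho)|\ge|\mathcal B(y,\rho)|$. The balls $\mathcal B(c,\rho)$ with $c\in\kappa_\rho(V)$ are pairwise disjoint.*

*Proof.* Scan the vertices in non-increasing order of $|\mathcal B(\cdot,\rho)|$. If a vertex is within $2\rho$ of a vertex kept earlier, map it to that vertex. Otherwise keep it and map it to itself. ∎

### 6.2 Arbitrary Roadmaps

*Proof of Theorem 3(a).* We apply Theorem 1 with $X=V$, $\operatorname{dist}=d$ and $D=1$.

*Words.* Set $\rho_j=4\cdot2^{-j}$ and $C_j(x)=\kappa_{2\rho_j}(\mathcal B(x,\rho_j))$. Every $c\in C_j(x)$ is within $5\rho_j$ of $x$. The balls $\mathcal B(c,2\rho_j)$ of these points are disjoint, lie in $\mathcal B(x,8\rho_j)$, and contain at least $|\mathcal B(x,\rho_j)|$ vertices each. Thus, for every $j$,
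$$\prod_{i=1}^j|C_i(x)|\le\prod_{i=1}^j\frac{|\mathcal B(x,\rho_{i-3})|}{|\mathcal B(x,\rho_i)|}\le n^3.$$
A *word* is a sequence $(y_1,\dots,y_{j-1},\sigma)$, where $\sigma$ is a level-$j$ script with some anchor $x$ and $y_i\in C_i(x)$ for all $i$. The number of words is $M\le n^3K$, so $\log M=O(L)$.

*The tree.* Form the prefix tree of the words. Give each child a prior equal to the fraction of its parent's words that lie below it. At each internal node, call one child of largest prior *heavy*.

The nodes of the hypothesis tree are the pairs of a depth-$j$ prefix and a level-$j$ block. The parent of a pair consists of the parent prefix and the parent block. Priors and scripts are inherited from the prefix tree, and $\theta_u=|I_u|$. The curve of a non-root internal node is constant. Its value is the anchor of the word reached from that node by following heavy children.

*Boundedness.* Let $v$ have depth $j\ge2$. All anchors below its parent are within $5\rho_{j-1}$ of $y_{j-1}$, and hence within $80|I_v|$ of each other. At depth $1$, all anchors are within $2|I_v|$ of $v_0$. A leaf needs at most $8|I_v|$ more for its run. We may therefore set $\delta_v=0$ for heavy internal nodes of depth at least $2$, and $\delta_v=88|I_v|$ for all others.

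A child that is not heavy has at most half of its parent's words. Thus any path has at most $N=\min\{J,\log M+2\}$ nonzero displacements, and we may take $A=88N$.

Let $\chi_i$ indicate that $\delta_{u_i}\ne0$. The $j$-th ratio in the second condition of (2) equals $88\sum_{i\ge j}2^{j-i-1}\chi_i$. Convolution with a nonnegative sequence of sum $1$ does not increase the $\ell_2$ norm, so we may take $B=88\sqrt N$.

*A cheap selection.* Fix a speed-$1$ plan and apply Lemma 3. Consider a block $I$ of level $j\ge1$ that strictly contains a member of $\mathcal P$. Let $x_I$ be the anchor of the first member inside it, and assign to $I$ the symbol $\kappa_{2\rho_j}(x_I)$. By Lemma 3, this symbol lies in $C_j(x)$ for the anchor $x$ of every member inside $I$.

Hence, for each $W\in\mathcal P$, the symbols of the non-root blocks that strictly contain $W$, followed by $\sigma_W$, form a word. These words define a selection $S$ with $R(S)\ge R^*-1/s$. The priors along any path multiply to $1/M$, so
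$$H(S)=\sum_{v\in S\setminus\{\text{root}\}}2|I_v|\ln(1/\pi_v)=2\sum_{W\in\mathcal P}|W|\ln M=2\ln M.$$

Theorem 1 bounds the regret by $O\big(L/\eta+(N+\eta\sqrt N)/s\big)$. With $\eta=(sL/\sqrt N)^{1/2}$ this is $O\big((L\sqrt N/s)^{1/2}+L/s\big)$. If the first term is at most $1$, it dominates the second. Otherwise the claim is trivial, since regret never exceeds $1$. Finally, $N=O(\min\{L,\log(1/h)\})$. ∎

### 6.3 Roadmaps of Small Stretch

In Euclidean space, a curve of bounded speed is nearly affine on most blocks. Hypotheses that move along lines therefore need only small corrections, which makes $B$ a constant.

Set $h=0$, so that $J\le\log(1/\ell_{\min})+3$ and every run has at most one jump. Identify $V$ with its image under $\iota$, and use Euclidean distances, balls and nets. For every block $I$ of level less than $J$, the planner draws times $t_1(I)$ and $t_2(I)$ uniformly from the first and last thirds of $I$.

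An internal node $u$ has level less than $J$. It carries an affine curve $c_u$ and a *width* $w_u$, which must be a power of two in $[2^{-J},4|I_u|]$. The root has width $4$. For a node with data $(c,w)$, the family for a half $I$ consists of all children of the following kinds that obey these restrictions.

- **Stop.** A leaf for each script of the level of $I$ whose run stays within $10w$ of $c$ on $I$. Its prior is $1/(4K)$.
- **Keep.** An internal node with data $(c,w)$. Its prior is $1/4$.
- **Refine.** An internal node for each width $w'<w$ and each pair $y_1,y_2\in\kappa_{w'}(V)$ with $|y_i-c(t_i)|\le11w$, where $t_i=t_i(I)$. Its curve is the affine map with $c'(t_i)=y_i$. Its prior is
$$\frac{w'}{2w}\prod_{i=1,2}\frac{|\mathcal B(y_i,w')|}{|\mathcal B(c(t_i),12w)|}.$$

By Lemma 4, the priors in each family sum to at most $1$. Working upward, delete every internal node that has an empty family, together with its subtree. Then normalize the priors, which only increases them. Finally, set
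$$q_u=\sum_{u'}(w_{u'}/|I_{u'}|)^2,\qquad\theta_u=q_u|I_u|,$$
where $u'$ ranges over $u$ and its ancestors. Learning is thus slower below hypotheses that have been wide at many scales.

**Lemma 5.** *This tree is $(264J,66)$-bounded. For every speed-$1$ plan with reward $R^*$, it has a selection $S$ with $R(S)\ge R^*-1/s$ and $\mathbb EH(S)=O(J+L)$, where the expectation is over the times $t_i(I)$.*

The proof is in Appendix C.

*Proof of Theorem 3(b).* Apply Theorem 1 for each outcome of the times $t_i(I)$ and average. The regret is $O\big((J+L)/\eta+D(J+\eta)/s\big)$. Take $\eta=\sqrt{s(J+L)/D}$. As before, the term $DJ/s$ is dominated whenever the claimed bound is below $1$. ∎

Theorems 2 and 3 give the results stated in the introduction.

**Corollary 1.** *Let $n\ge2^{16}$, $1\le s\le n$, $D\ge3$ and $0\le h\le\min\{2^{-32},s^{-2}\}$. Over roadmaps with at most $n$ vertices, stretch at most $D$ and edge lengths at least $1/n$, the optimal worst-case regret is $\Theta(\min\{1,\sqrt{\Gamma/s}\})$. Over all roadmaps with at most $n$ vertices, the same holds with $D$ omitted from (1).*

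**Corollary 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $h=0$ and $1/n\le\varepsilon\le\varepsilon_0$, speed $\Theta(\varepsilon^{-2}\log^{3/2}n)$ is necessary and sufficient for regret at most $\varepsilon$ on all roadmaps with at most $n$ vertices.*

## 7 Future Work

We assumed that (**A1**) the assistant observes which vertices currently provide assistance, and that (**A2**) every vertex may be occupied at all times. Relaxing **A1** would model an assistant that locates $R_{\rm task}$ only while it sees it. Relaxing **A2** would model moving obstacles.

Our results concern speed and information. Algorithm 1 runs in continuous time, and we have not analyzed the cost of simulating it or evaluated it empirically. Finally, our hard roadmaps are high-dimensional. It would be interesting to determine the optimal regret of each individual roadmap.

## A Hypothesis Trees: Proof of Thm. 1

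Fix the task. The current path is a finite-state Markov process with bounded, piecewise continuous switching rates.

**Step 1: the law of the path.** We claim that at time $t$, a live path $\omega=(u_0,\dots,u_l)$ is the current path with probability $P_\omega(t)=\prod_{j\ge1}p_{u_j}(t)$. With sums over the family of $u_j$, set
$$\mathrm{in}_j=\frac{\eta}{\theta_{u_{j-1}}}\sum_vp_v(g_{u_j}-g_v)^+,\qquad \mathrm{out}_j=\frac{\eta}{\theta_{u_{j-1}}}\sum_vp_v(g_v-g_{u_j})^+.$$
Under the law $P$, switches at depth $j$ move probability out of $\omega$ at rate $P_\omega\,\mathrm{out}_j$. Since paths are completed with the current weights, they move probability into $\omega$ at rate $P_\omega\,\mathrm{in}_j$. Moreover,
$$\mathrm{in}_j-\mathrm{out}_j=\frac{\eta}{\theta_{u_{j-1}}}(g_{u_j}-g_{u_{j-1}})=\frac{d}{dt}\ln p_{u_j}.$$
Thus $P$ solves the forward equation between consecutive block endpoints. At an endpoint, the weights of nodes that remain live are continuous, and new nodes are drawn with their current weights. The claim follows by induction over the endpoints. In particular, $\mathbb E\,a_t(z(t))=g_{\rm root}(t)$.

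**Step 2: the guide's reward.** Let $v$ be a child of $u$, and let $Y(t)$ be the sum of the unnormalized weights in its family. Then $Y(\min I_v)=1$ and $(\ln Y)'=\eta g_u/\theta_u$. At the end of $I_v$, the sum $Y$ is at least the term belonging to $v$. Hence
$$\int_{I_v}g_u\ \ge\ \int_{I_v}g_v-\frac{\theta_u}{\eta}\ln\frac1{\pi_v}.$$
Summing over the non-root nodes of $S$, the integrals of non-root internal nodes cancel. We obtain $\int_0^1g_{\rm root}\ge R(S)-H(S)/\eta$.

**Step 3: the guide's movement.** A *visit* of a non-root node $v$ is a maximal time interval during which $v$ is on the current path. Its *charge* is $\delta_v$.

When the path changes, the curve of the last common node is continuous at that time. By the triangle inequality, the guide's jump is at most the sum, over removed and added nodes, of the distances between their curves and their parents' curves. The same holds for the initial jump from $v_0$. The displacement of a leaf also covers the movement of its run. So the guide's movement is at most twice the total charge.

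A visit that lasts for the whole block has charge $\int_{I_v}\delta_v/|I_v|\,dt$. By (2), such visits contribute at most $A$ in total.

Every other visit begins or ends with a switch. Set $\Delta_j=\sum_vp_v|g_v-g_{u_j}|$, summing over the family of $u_j$. By Step 1, the expected total displacement of the nodes added or removed by switches grows at rate
$$\sum_\omega P_\omega\sum_j(\mathrm{in}_j+\mathrm{out}_j)(\delta_{u_j}+\dots+\delta_{u_l})\ \le\ \eta B\Big(\mathbb E\sum_j\Delta_j^2\Big)^{1/2}.$$
Here we used the Cauchy–Schwarz inequality and (2).

At a fixed time, $g_{u_0},g_{u_1},\dots$ is a martingale under $P$, stopped at the leaf and taking values in $[0,1]$. Its expected squared increments therefore sum to at most $1/4$. By Jensen's inequality,
$$\mathbb E[\Delta_j^2\mid u_{j-1}]\le2\,\mathbb E[(g_{u_j}-g_{u_{j-1}})^2\mid u_{j-1}].$$
So the rate is at most $\eta B$, and the guide's expected movement is at most $2(A+\eta B)$.

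**Step 4: following the guide.** The queued paths have expected total length at most $2D(A+\eta B)$. The queue is therefore nonempty for expected time at most $2D(A+\eta B)/s$. This includes a final edge that cannot be finished, since less time remains than its traversal would take. At all other times, $R_{\rm assist}$ is at $z(t)$. Together with Steps 1 and 2, this proves the theorem. ∎

## B Hardness: Proof of Thm. 2

*Proof of Lemma 1.* In each level-$j$ block, choose $b_j[i]$ to be the sign of the sum of $\xi_P$ over the periods of that block with index $i$. Choose $+1$ in case of a tie. The label $b_j$ changes only when $\Lambda_j=0$. Hence $t\mapsto Z_{b(t)}(t)$ traverses one track edge in every $\lambda$ time units. It is a speed-$1$ plan with reward $\int_0^1\phi(b(t),t)\,dt$.

Fix $t$, and let $\nu$ be the number of open levels. The $\nu$ terms of $F(b(t),t)$ are independent signs. By symmetry, each has mean $\mu=\frac rm\,\mathbb E|\xi_1+\dots+\xi_{m/r}|$, where the $\xi_i$ are independent uniform signs. By Khintchine's inequality and (3),
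$$\tfrac12\sqrt{r/m}\ \le\ \mu\ \le\ \sqrt{r/m}\ \le\ 1/(2\sqrt k).$$
Set $\alpha=1/\sqrt k$ and $\psi=\arctan(\mu\tan\alpha)$. Concavity of $\arctan$ gives $\psi\ge\mu\alpha$. Since $\tan\alpha\le2\alpha$, we also have $\nu\psi\le1$. Finally, $\cos^k\alpha\ge(1-\frac1{2k})^k\ge\frac12$. Therefore
$$\mathbb E\sin(\alpha F)=\operatorname{Im}\,(\cos\alpha+\mathrm i\mu\sin\alpha)^\nu\ \ge\ \tfrac12\sin(\nu\psi)\ \ge\ \tfrac14\nu\mu\alpha.$$
Each level is open half of the time, so $\nu$ has average $k/2$. The expected reward is thus at least $\frac12+\mu\sqrt k/32$. ∎

*Proof of Lemma 2.* Let $y(t)$ be the planner's position in the coordinate space. Here a twin is mapped to its track vertex and edges are interpolated linearly. Then $y$ is $s$-Lipschitz in $\|\cdot\|_\infty$, so
$$\operatorname{gap}(t)=\min_b\|y(t)-Z_b(t)\|_\infty$$
is $2s$-Lipschitz. The planner is *on track* when $\operatorname{gap}(t)\le2\beta\lambda$. Let $T_{\rm off}$ be the total time for which it is not on track.

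Let $b_j(t)$ be the label of the largest level-$j$ coordinate of $y(t)$, with a fixed rule for ties. We use the following fact:

(∗) If $\|y(t)-Z_b(t)\|_\infty<\beta\Lambda_j(t)/2$, then the largest level-$j$ coordinate of $y(t)$ is unique and has label $b_j$.

Note that $2\lambda\le2^{-j-5}$ for all $j<k$, and that $\Lambda_j(t)\ge2^{-j-2}$ when $j$ is open.

**Step 1: reward in a slot.** Suppose that the planner earns reward from $Z_b(i\lambda)$ at some moment of a slot. At that moment, $y$ is within $\beta\lambda/2$ of this vertex in $\|\cdot\|_\infty$. By the choice of the slot length, $\|y(t)-Z_b(t)\|_\infty\le2\beta\lambda$ throughout the slot. So the planner is on track for the whole slot. By (∗), its open labels there are those of $b$. All vertices from which it earns reward in this slot therefore assist during the same initial fraction of the slot. Hence
$$R\le\int_{\text{on track}}\phi(b(t),t)\,dt.$$

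**Step 2: frozen labels.** For open $j$, set $\hat b_j(t)=b_j(\min P_j(t)-h)$. The planner's position is continuous in time. So $\hat b_j(t)$ depends only on the planner's random bits and on the signs of periods that start strictly before $P_j(t)$.

Fix $t$. The periods $P_j(t)$ are nested blocks, so their starting times are non-decreasing in $j$. Thus $\xi_{P_j(t)}$ is independent of the collection consisting of $\hat b_{j'}(t)$ for open $j'\le j$ and $\xi_{P_{j'}(t)}$ for open $j'<j$. The terms of $F(\hat b(t),t)$ are therefore independent uniform signs, and $\mathbb E\,\phi(\hat b(t),t)=\frac12$.

Call a level-$j$ period *bad* if it contains an on-track time with $b_j(t)\ne\hat b_j(t)$. Let $N_j$ be the number of bad level-$j$ periods. Changing one label changes $\phi$ by at most $1/(2\sqrt k)$, and $\phi\ge\frac14$ always. Step 1 now gives
$$R\ \le\ \int_0^1\phi(\hat b(t),t)\,dt-\frac{T_{\rm off}}4+\sum_j\frac{N_j\tau_j}{2\sqrt k}.\tag{4}$$

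**Step 3: bad periods cost travel.** Let $P$ be a bad level-$j$ period, and let $P^+=[\min P-h,\sup P)$. By (3), we have $h\le\tau_j$ and $h\le2^{-j-3}$. In particular, $\Lambda_j\ge2^{-j-3}$ on $P^+$.

The label $b_j(\cdot)$ changes in $P^+$. By continuity, the largest level-$j$ coordinate is not unique at some time in $P^+$. At that time $\operatorname{gap}\ge\beta2^{-j-4}$, by (∗). At an on-track time in $P$, we have $\operatorname{gap}\le\beta2^{-j-5}$. So within $P^+$, the gap spends time at least $\beta2^{-j-6}/s$ in the range $(\beta2^{-j-5},\beta2^{-j-4})$.

These ranges are disjoint for different $j$, and the planner is off track in all of them. For fixed $j$, each time belongs to at most two intervals $P^+$. Therefore
$$\frac{T_{\rm off}}4\ \ge\ \sum_jN_j\frac{D_0\,2^{-j-9}}{s\sqrt k}\ \ge\ \sum_jN_j\frac{2^{-j-2}}{m\sqrt k}=\sum_j\frac{N_j\tau_j}{2\sqrt k},$$
where we used $m\ge128s/D_0$. Taking expectations in (4) gives $\mathbb ER\le\frac12$. ∎

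*Proof of Theorem 2.* The roadmap has at most $2^{rk+k+6}$ vertices. Distinct track vertices differ by at least $\beta\lambda$ in some coordinate, so all edges have length at least $\beta\lambda$.

To bound the stretch, map a track vertex $p$ to $(p/D_0,0)$ and its twin to $(p/D_0,\beta\lambda)$. No edge is lengthened, and the distance between a vertex and its twin is preserved. Two vertices lying over distinct points $p,q$ are joined through their twins by a path of length at most $|p-q|+2\beta\lambda\le3|p-q|$. Hence the stretch is at most $3D_0$.

Now choose
$$k=\big\lfloor\tfrac14\log\min\{n,1/h\}\big\rfloor,\qquad D_0=\min\{D/3,\sqrt k\}.$$
Let $r$ be the largest power of two with $kr\le\min\{\frac14\log n,\max\{s,k\}\}$. The value $r=1$ qualifies. Let $m$ be the least power of two that satisfies the first condition of (3).

Then $m\le256\max\{s,k\}$. For $h>0$ it follows that $2^km\le256h^{-3/4}\le1/h$, so the second condition of (3) holds. For $h=0$ it is trivial. There are at most $64\sqrt n\le n$ vertices, and $\beta\lambda\ge2^{-2k-5}\ge1/n$.

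By Lemmas 1 and 2, every planner has regret at least $\frac1{64}\sqrt{kr/m}$. Our choices give
$$\frac{kr}m\ge\min\Big\{\frac18,\frac{D_0kr}{256s}\Big\},\qquad kr\ge\frac12\min\Big\{\frac14\log n,\ s\Big\}.$$
Thus $kr/m=\Omega(\min\{1,D_0\log n/s\})$. Since $D_0\log n=\Omega(\Gamma)$, the theorem follows. ∎

## C Roadmaps of Small Stretch: Proof of Lemma 5

**Boundedness.** Let $t_1,t_2$ lie in the first and last thirds of $I$. Every $t\in I$ equals $(1-\gamma)t_1+\gamma t_2$ for some $\gamma\in[-1,2]$. Hence every affine map $f$ satisfies
$$\sup_I|f|\le3\max\{|f(t_1)|,|f(t_2)|\}.\tag{5}$$

Consider a parent of width $w$. By (5), the curve of a Refine child is within $33w$ of the parent's curve. The run of a Stop child is within $10w$ of it and has at most one jump, of length at most $20w$. We set $\delta_v=33w$ for these children and $\delta_v=0$ for Keep children. Since $w\le8|I_v|$ and the depth is at most $J$, we may take $A=264J$.

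Along a path, the width at least halves at every Refine step. Therefore $\delta_{u_j}+\dots+\delta_{u_l}\le66w_{u_{j-1}}$. Write $q_j=q_{u_j}$ and $q_{-1}=0$, and note that $q_0=16$. The second sum in (2) is at most
$$66^2\sum_{j\ge0}\frac{q_j-q_{j-1}}{q_j^2}\ \le\ 66^2\Big(\frac1{q_0}+\sum_{j\ge1}\Big(\frac1{q_{j-1}}-\frac1{q_j}\Big)\Big)\ \le\ 66^2.$$

**The widths of a plan.** Fix a speed-$1$ plan, and take $\mathcal P$ and $\tilde x$ from Lemma 3. Let $\mathcal D$ be the set of blocks that strictly contain a member of $\mathcal P$. Set $w_{[0,1)}=4$. For every other $I\in\mathcal D$, let $w_I$ be the least power of two, at least $2^{-J}$, such that $\tilde x$ is within $w_I$ of some affine map on $I$.

On $I$, the function $\tilde x$ stays within $4|I|$ of the first anchor, so $w_I\le4|I|$. Widths do not increase when we pass to a sub-block.

**Lemma 6.** $\sum_{I\in\mathcal D}w_I^2/|I|=O(1)$.

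*Proof.* Since $h=0$, every traversal has a window. Let $y$ move linearly from the tail to the head of the edge during each window, and let it agree with $\tilde x$ elsewhere. Then $y$ is continuous and $4$-Lipschitz, and $|\tilde x-y|\le4|W|$ on each $W\in\mathcal P$.

Let $e_I$ be the largest deviation on $I$ between $y$ and its linear interpolation between the endpoints of $I$. Every $W\in\mathcal P$ has $|W|\ge2^{-J}$. So every non-root $I\in\mathcal D$ satisfies
$$w_I\le2e_I+10\max_{W\in\mathcal P,\,W\subset I}|W|.$$
For the second term,
$$\sum_{I\in\mathcal D}\frac{\max_{W\subset I}|W|^2}{|I|}\ \le\ \sum_{W\in\mathcal P}|W|^2\sum_{I\supsetneq W}\frac1{|I|}\ \le\ 1.$$

For the first term, let $f_I$ be the value of $y$ at the midpoint of $I$ minus the average of its values at the endpoints. The Haar coefficient of $y'$ on $I$ is $2f_I/\sqrt{|I|}$. Bessel's inequality gives $\sum_I|f_I|^2/|I|\le4$, where the sum is over all blocks.

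Refining the interpolation one level at a time shows that $e_I\le\sum_{i\ge0}e_{I,i}$. Here $e_{I,i}$ is the largest $|f_{I'}|$ over blocks $I'\subseteq I$ of length $2^{-i}|I|$. For each $i$ we have $\sum_Ie_{I,i}^2/|I|\le4\cdot2^{-i}$. By Minkowski's inequality, $(\sum_Ie_I^2/|I|)^{1/2}\le2\sum_{i\ge0}2^{-i/2}<7$. ∎

**The selection.** Working downward, we choose for each $I\in\mathcal D$ a node of width $w_I$ whose curve is within $10w_I$ of $\tilde x$ on $I$. The root has this property. Suppose that $(c,w)$ has been chosen for a block, and let $I$ be one of its halves.

- If $I\in\mathcal P$, choose the Stop child with script $\sigma_I$.
- If $I\in\mathcal D$ and $w_I=w$, choose the Keep child.
- If $I\in\mathcal D$ and $w'=w_I<w$, choose the Refine child with $y_i=\kappa_{w'}(\tilde x(t_i))$.

The last child exists because $|y_i-c(t_i)|\le2w'+10w\le11w$. To check its curve $c'$, let $f$ be an affine map within $w'$ of $\tilde x$ on $I$. Then $|c'(t_i)-f(t_i)|\le3w'$. By (5), $|c'-f|\le9w'$ on $I$, and so $|c'-\tilde x|\le10w'$.

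By upward induction, none of the chosen nodes is deleted. In particular, the root is never deleted. The chosen nodes form a selection $S$ whose runs concatenate to $\tilde x$, so $R(S)\ge R^*-1/s$. The widths and temperatures in $S$ do not depend on the random times.

**The cost.** For a chosen Refine child, $\mathcal B(c(t_i),12w)\subseteq\mathcal B(\tilde x(t_i),32w)$. Set
$$\Psi(t)=\ln\frac{|\mathcal B(\tilde x(t),32w)|}{|\mathcal B(\tilde x(t),w')|}\ \ge\ 0.$$
By Lemma 4, $\ln(1/\pi_v)\le\ln(2w/w')+\Psi(t_1)+\Psi(t_2)$.

For $t\in I_v$, define $\Phi_v(t)$ to be $\ln(2w/w')+3\Psi(t)$ for a Refine child, $\ln4$ for a Keep child, and $\ln(4K)$ for a Stop child. In every case, $|I_v|\,\mathbb E\ln(1/\pi_v)\le\int_{I_v}\Phi_v$.

Fix $t$ and sum $\Phi_v(t)$ over the non-root nodes of $S$ that are live at $t$. The Keep children and the terms $\ln(2w/w')$ contribute $O(J)$. The Stop child contributes $O(L)$. Split each $\Psi(t)$ as
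$$\ln\frac{|\mathcal B(\tilde x(t),32w)|}{|\mathcal B(\tilde x(t),w)|}+\ln\frac{|\mathcal B(\tilde x(t),w)|}{|\mathcal B(\tilde x(t),w')|}.$$
The widths $w$ at successive Refine steps are distinct powers of two, so the first parts sum to at most $5\ln n$. The second parts telescope to at most $\ln n$. Hence $\sum_v\Phi_v(t)=O(J+L)$.

Finally, let $Q(t)=\sum_{I\in\mathcal D,\,I\ni t}(w_I/|I|)^2$. A chosen node $v$ with parent $u$ has $\theta_u=2q_u|I_v|$, and $q_u\le Q(t)$ for all $t\in I_v$. By Lemma 6,
$$\mathbb EH(S)\ \le\ 2\int_0^1Q(t)\sum_v\Phi_v(t)\,dt\ =\ O(J+L)\sum_{I\in\mathcal D}\frac{w_I^2}{|I|}\ =\ O(J+L).$$
This completes the proof of Lemma 5. ∎
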